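# Minimax Estimation of Portfolio Averages When the Splicing Point of a Loss Distribution Depends on Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splicing point at which a loss density jumps can be estimated faster than $\sqrt n$, so later steps of an actuarial analysis may treat it as known. This paper determines when that advantage survives if the splicing point is a $\beta$-Hölder function of $p$ bounded, continuously distributed covariates. Near the splicing point, the joint density is assumed to be bounded, to drop by at least a fixed amount, and to be Lipschitz in the loss on either side. It need not be smooth in the covariates. The targets are sample averages that could be computed if the thresholds were known, such as the mean threshold, the share of large claims and the mean ceded loss. Their minimax root mean squared error has the exact order $n^{-(2\beta+p)/(2\beta+2p)}$ if $\beta\ge p/\sqrt2$. It equals $n^{-\beta/p}e^{-\Theta(\sqrt{\ln n})}$ if $\beta<p/\sqrt2$. Super-consistency is therefore possible if and only if $\beta\ge p/2$. The estimator attaining these rates uses $\beta$ and the constants of the model. For $\beta>p/\sqrt2$, a variant is asymptotically normal at a rate within a logarithmic factor of the optimum.

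**Keywords:** actuarial loss distributions; covariates; minimax rate; splicing point; super-consistency.

**JEL Classification Codes:** C13; C14; G22.

**MSC 2010 Codes:** 62G05; 62G20; 62C20; 62P05.

## 1 Introduction

The amount above which a claim counts as large is seldom the same for all policies in a portfolio. It varies with the sum insured, the type of risk and other rating factors. The frequency of large claims, the cost of an excess-of-loss cover attaching at the threshold and the tail index then all depend on an unknown threshold surface.

For a single threshold, the uncertainty can be made negligible. The location of a density jump is estimable faster than $\sqrt n$ (Chernoff and Rubin, 1956; Chu and Cheng, 1996). Funke and Hirukawa (2025a, 2025b) construct kernel estimators of this kind for loss data without modelling the bulk or the tail. Remark 5 of Funke and Hirukawa (2025a) explains the benefit: such super-consistency suits two-step procedures, like that of Reynkens et al. (2017), which fix the threshold first. The conclusion of the same paper raises the problem of thresholds that vary with covariates. Belzile and Davison (2026) review the wider literature on threshold choice.

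Covariates put this benefit in doubt. Parametric models retain the rate $n$ (Chernozhukov and Hong, 2004). A $\beta$-Hölder boundary in $p$ variables, however, can only be recovered with error $n^{-\beta/(\beta+p)}$ (Korostelev and Tsybakov, 1993), and this is negligible only if $\beta>p$.

Integrals of a boundary are known to be easier than the boundary itself. Korostelev and Tsybakov (1993) estimate the area of a domain by sample splitting, and Gayraud (1997) treats functionals of the support of a smooth density. The closest results are those of Reiß and Selk (2017) and Reiß and Wahl (2019). They obtain the error $n^{-(2\beta+1)/(2\beta+2)}$ for one covariate and $\beta\le1$, when all observations lie on one side of the boundary and the intensity or error law does not vary along it. At a splicing point, claims occur on both sides, and the two densities are unknown functions of the covariates.

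This paper finds the minimax rate when the densities are Lipschitz in the loss, differ at the threshold by at least a fixed amount, and have no smoothness in the covariates. Section 3.1 gives the precise conditions. For the standard portfolio averages there are three cases.

1. If $\beta\ge p/\sqrt2$, the error has the exact order $n^{-(2\beta+p)/(2\beta+2p)}$. This cannot be improved even in a submodel in which the threshold surface is the only unknown.
2. If $p/2\le\beta<p/\sqrt2$, the error is $n^{-\beta/p}e^{-\Theta(\sqrt{\ln n})}$, which is still $o(n^{-1/2})$.
3. If $\beta<p/2$, the second formula continues to hold, and no estimator is uniformly $\sqrt n$-consistent.

To our knowledge, these rates have not previously been obtained for a jump between unknown densities.

Several ingredients are borrowed. Correcting a pilot estimate with an independently estimated, undersmoothed weight follows Newey and Robins (2018). The value $p/2$ is familiar from regular semiparametric problems (Robins et al., 2008). Our weight comes from a stochastic form of the multigrid iteration (Hackbusch, 1985), and our random telescoping sum is related to Rhee and Glynn (2015). One lower bound uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011).

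Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

As for notation, $a_n\asymp b_n$ and $a_n=\Theta(b_n)$ both mean that $a_n/b_n$ stays between two positive constants, and $x_+=\max(x,0)$. A *cube* is a dyadic subcube of $[0,1]^p$, and $\|\cdot\|_s$ is the $L^s$ norm on $[0,1]^p$. We put $\gamma:=\beta/p$ and let $q$ be the largest integer below $\beta$. Polynomials in $z$ have degree at most $q$.

## 2 Estimation with Covariate-Dependent Splicing Points

Let $X>0$ be a loss and $Z\in[0,1]^p$ a vector of covariates. On a prespecified interval $I_0=[\underline t,\bar t]\subset(0,\infty)$ with midpoint $t_M$, their joint density is

$$f(x,z)=g(x,z)+d_0(z)\mathbf 1\{x<t_0(z)\}.\tag{1}$$

Here $g$ is $L$-Lipschitz in $x$, and $d_0\ge c_0>0$. The functions $g$, $d_0$ and $t_0$ are unknown. The argument $z$ is often suppressed below.

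For a known function $\Psi$, the target is

$$\theta_n:=\frac1n\sum_{i=1}^n\Psi\{X_i,Z_i,t_0(Z_i)\}.\tag{2}$$

This is the figure that an actuary who knew the thresholds would report. The leading examples of $\Psi(x,z,\tau)$ are

$$\tau,\qquad \mathbf 1\{x>\tau\},\qquad (x-\tau)_+,\qquad \{\ln(x/\tau)\}_+.\tag{3}$$

The first three give the mean threshold, the share of large claims and the mean ceded loss. The fourth average divided by the second is the Hill estimator at the true thresholds.

As in Funke and Hirukawa (2025a), the basic diagnostic is a difference of two shifted kernels. Put

$$K_\ell(u):=\mathbf 1\{-\ell\le u<0\}-\mathbf 1\{0\le u<\ell\},\qquad \hat J_{\mathcal S}(Q,\pi,\ell):=\sum_{i\in\mathcal S}\mathbf 1\{Z_i\in Q\}K_\ell\{X_i-\pi(Z_i)\}$$

for a subsample $\mathcal S$, a cube $Q$ and a function $\pi$. Two expansions, both verified in the Appendix, guide the construction. If $[\tau-\ell,\tau+\ell]\subset I_0$, then

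$$J(\tau,\ell):=\int K_\ell(x-\tau)f(x,z)\,dx=d_0\,(\ell-|\tau-t_0|)_++e(\tau,\ell),\tag{4}$$

where $|e|\le L\ell^2$ and $e$ is $2L\ell$-Lipschitz in $\tau$. Next, there is an unknown bounded function $w(z)$ such that, for $t_0\le\tau\le\bar t$,

$$G(\tau):=\int\{\Psi(x,z,\tau)-\Psi(x,z,t_0)\}f(x,z)\,dx=w\,(\tau-t_0)+O\{(\tau-t_0)^2\}.\tag{5}$$

Suppose that a pilot estimate satisfies $|\hat t-t_0|\le h$, and consider the corrected score

$$\Psi(x,z,\hat t+h)-\alpha(z)K_{2h}(x-\hat t+h).$$

By (4) and (5), its bias at $z$ is $(d_0\alpha-w)(t_0-\hat t-h)+O(h^2)$ for a bounded weight $\alpha$.

Two difficulties remain. The ideal weight $w/d_0$ has no smoothness, so it cannot be learned accurately. Also, a window $h$ that covers the pilot error everywhere is too wide for the optimal variance. Steps 2 and 3 address these problems in turn.

Split the sample into parts $\mathcal S_1,\dots,\mathcal S_4$ whose sizes differ by at most one, and let $N=\lfloor n/4\rfloor$. Assumption 4 specifies the tuning parameters.

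**Step 1 (pilot).** Partition $[0,1]^p$ into cubes $Q$ of volume $\bar v$. A candidate on $Q$ is a polynomial with values in $[\underline t+c_0/2,\bar t-c_0/2]$ whose coefficients, after $Q$ is rescaled to the unit cube, are integer multiples of $\delta$. On each $Q$, let $\hat t$ be a candidate $\pi$ that maximizes $\hat J_{\mathcal S_1}(Q,\pi,\ell_0)$.

**Step 2 (weight).** Take volumes $v_j=2^{pj}v_0$ for $j=0,\dots,\bar j$, ending at $v_{\bar j}=\bar v$. Take bandwidths $\ell_j=2^{-3pj/4}\ell_0$. Let $V_j$ be the space of piecewise polynomials on the cubes of volume $v_j$. Write $P_j$ for the $L^2$ projection onto $V_j$ and $P_j(z,z')$ for its kernel. Noisy proxies for $d_0$ and $w$ are

$$D_j(x,z):=\frac{(K_{2\ell_j}-K_{\ell_j})(x-\hat t)}{\ell_j},\qquad W_j(x,z):=\frac{\Psi(x,z,\hat t+2\ell_j)-\Psi(x,z,\hat t+\ell_j)}{\ell_j}.$$

Start from $\alpha=0$. At each level $j=0,\dots,\bar j$, perform $B$ times the update

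$$\alpha\leftarrow\alpha+\frac1{Ln_j}\sum_iP_j(\cdot,Z_i)\{W_j(X_i,Z_i)-\alpha(Z_i)D_j(X_i,Z_i)\}.\tag{6}$$

Each sum runs over a fresh batch of $n_j=\lfloor N/\{2B(j+1)^2\}\rfloor$ observations from $\mathcal S_2$. Call the result $\hat\alpha$. As the iteration proceeds, the resolution becomes coarser in $z$ and finer in $x$.

**Step 3 (window).** Take windows $b_k=2^kA\delta$ for $k=0,\dots,\bar k$, and write $b:=b_{\bar k}$. Draw an independent Poisson variable $\nu$ with mean $N/2$, and let $\mathcal S_3'$ be the first $\min(\nu,N)$ observations of $\mathcal S_3$. Divide each cube $Q$ of Step 1 into $M$ equal cubes $Q'$. Define the gates

$$S_{k,Q}:=\prod_{Q'\subset Q}\operatorname{sign}\hat J_{\mathcal S_3'}(Q',\hat t,b_k/2),\qquad 0\le k<\bar k,$$

where $\operatorname{sign}0=0$. Set $S_{-1,Q}=0$, $S_{\bar k,Q}=1$ and $\Omega_{k,Q}=S_{k,Q}-S_{k-1,Q}$, so that $\sum_k\Omega_{k,Q}=1$.

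**Step 4 (average).** For $z\in Q$, put

$$\Gamma_k(x,z):=\Psi(x,z,\hat t+b_k)-\hat\alpha(z)K_{2b_k}(x-\hat t+b_k),\qquad \Gamma:=\sum_{k=0}^{\bar k}\Omega_{k,Q}\Gamma_k.$$

Evaluate $\Gamma$ on $\mathcal S_4$, and rotate the roles of the four parts so that every observation is evaluated once. The estimator is

$$\hat\theta:=\frac1n\sum_{i=1}^n\Gamma(X_i,Z_i).$$

Under Assumption 3 below, $\theta_n$ lies within a known constant of $n^{-1}\sum_i\Psi(X_i,Z_i,t_M)$. We truncate $\hat\theta$ to that range.

## 3 Convergence Properties of the Estimator

### 3.1 Regularity Conditions

Fix $\beta>0$, $0<c_0\le\min(1/\bar t,\bar t-\underline t)/4$ and $L\ge1+2/\bar t$. Taking $c_0$ small and $L$ large only enlarges the model.

**Assumption 1.** The pairs $(X_i,Z_i)$ are *i.i.d.* with density $f$, and $\int f(x,z)\,dx\le L$ for all $z$.

**Assumption 2.**

(i) For every $z$, (1) holds on $I_0$, $f(\cdot,z)\le L$ on $I_0$, $g(\cdot,z)$ is $L$-Lipschitz on $I_0$, and $d_0(z)\ge c_0$.

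(ii) The function $t_0$ takes values in $[\underline t+c_0,\bar t-c_0]$. Its partial derivatives of order $q$ are Hölder continuous with exponent $\beta-q$ and constant $L$.

**Assumption 3.** For $\tau\in I_0$,

$$\Psi(x,z,\tau)=H_0(x,z,\tau)+H_1(x,z,\tau)\mathbf 1\{x>\tau\}.$$

The first two $\tau$-derivatives of $H_0$ and $H_1$ are bounded. Uniformly in $(z,\tau)$, $H_0$ is bounded on $x\le\bar t$, and $H_1$ is bounded and Lipschitz on $x\in I_0$.

**Assumption 4.** The tuning parameters satisfy $\bar v\asymp n^{-1/(1+\gamma)}$, $\delta=\bar v^\gamma$, $\ell_0=c_0/(4L)$, $b\asymp\delta\ln^2n$ and $v_0\asymp\mu/n$, where

$$\mu=\begin{cases}\ln n&\text{if }\gamma>1/\sqrt2,\\ 1&\text{if }\gamma=1/\sqrt2,\\ e^{-a\sqrt{\ln n}}&\text{if }\gamma<1/\sqrt2.\end{cases}$$

The constants $A,B,M$ are large enough and $a>0$ is small enough, depending on $(p,\beta,c_0,L,I_0,\Psi)$.

Let $\mathcal F$ be the class of densities satisfying Assumptions 1–2. In this class, $g$, $d_0$ and the density of $Z$ need only be measurable in $z$. Assumption 4 implies

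$$n\bar v\delta\asymp1,\qquad \delta\asymp n^{-\beta/(\beta+p)},\qquad \sqrt{\delta/n}\asymp n^{-(2\beta+p)/(2\beta+2p)}.\tag{7}$$

Lower bounds require that $\Psi$ actually depends on the threshold. Call $\Psi$ *sensitive* if it is monotone in $\tau$, in the same direction for all $(x,z)$, and

$$\int_0^{\bar t}|\Psi(x,z,t_M+h)-\Psi(x,z,t_M)|\,dx\ge ch$$

for some $c>0$, all $z$ and all small $h>0$. Each function in (3) is sensitive and satisfies Assumption 3.

From here on, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $n$ or on $f\in\mathcal F$, and neither do factors written $n^{o(1)}$. Inequalities are asserted for all large $n$.

### 3.2 Approximations for the Pilot, the Weight and the Gates

For a cube $Q$ of Step 1, let $Y_Q:=\delta^{-1}\sup_Q|\hat t-t_0|$.

**Proposition 1.** *Under Assumptions 1–4, $P(Y_Q>y)\le Ce^{-cy}$ for all $y>0$.*

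Consequently, the event $\mathcal E:=\{\max_QY_Q\le\ln^{3/2}n\}$ fails with probability smaller than any power of $1/n$.

Write $E_*$ and $P_*$ for conditioning on $\mathcal S_1$, and put $\bar\alpha:=E_*\hat\alpha$. Let $\Lambda=1$ if $\mu\ge1$. Otherwise let $\Lambda=n^{Ca^2}$, where $C$ does not depend on $a$.

**Proposition 2.** *Under Assumptions 1–4, the following hold on $\mathcal E$.*

(i) *$\|\bar\alpha\|_\infty\le C$. For every $\pi\in V_{\bar j}$ with $\|t_0-\pi\|_\infty\le5b$,*

$$\left|\int(d_0\bar\alpha-w)(t_0-\pi)\,dz\right|\le Cv_0^\gamma+\delta^{7/4}n^{o(1)}.$$

(ii) *$E_*\|\hat\alpha\|_4^4\le C\Lambda^4$. If $\mu\ge1$, then $E_*\|\hat\alpha-\bar\alpha\|_4^4\le C\mu^{-2}$.*

(iii) *For every bounded function $\rho$ determined by $\mathcal S_1$,*

$$E_*\left\{\int(\hat\alpha-\bar\alpha)\rho\,dz\right\}^2\le\Lambda^2\|\rho\|_\infty^2\,\delta^{-3/4}n^{-1+o(1)}.$$

The weight may be far from $w/d_0$. Part (i) shows that its mean error is nevertheless almost orthogonal to the pilot error.

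In analysing the gates, we append further independent observations to $\mathcal S_3$ whenever $\nu>N$, so that $\mathcal S_3'$ is a Poisson process. This changes the estimator with probability at most $e^{-cn}$.

**Proposition 3.** *Under Assumptions 1–4, gates of different cubes $Q$ are independent given $\mathcal S_1$. On $\mathcal E$, for $0\le k\le\bar k$:*

(i) *if $b_k<\delta Y_Q$, then $|E_*S_{k,Q}|\le Cb^2/\delta$;*

(ii) *if $b_k\ge4\delta Y_Q$, then $P_*(S_{k,Q}\ne1)\le C\exp(-c2^k)$.*

A window that is slightly too short cannot be detected reliably, because it contains only a few observations. The signs make its contribution cancel in the mean instead.

### 3.3 Minimax Rate and Super-Consistency

Define the minimax risk

$$\mathcal R_n:=\inf_{\check\theta}\sup_{f\in\mathcal F}\{E(\check\theta-\theta_n)^2\}^{1/2},$$

where the infimum is over all estimators, including randomized ones.

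**Theorem 1.** *Let $\Psi$ be sensitive and satisfy Assumption 3.*

(i) *If $\beta\ge p/\sqrt2$, then*

$$\mathcal R_n\asymp n^{-(2\beta+p)/(2\beta+2p)}.$$

(ii) *If $\beta<p/\sqrt2$, then*

$$n^{-\beta/p}e^{-C\sqrt{\ln n}}\le\mathcal R_n\le n^{-\beta/p}e^{-c\sqrt{\ln n}}.$$

*In particular, $\sqrt n\,\mathcal R_n\to0$ if and only if $\beta\ge p/2$. Under Assumption 4, $\hat\theta$ attains both upper bounds, whether or not $\Psi$ is sensitive.*

The theorem also decides when the population value $\theta:=E\Psi\{X,Z,t_0(Z)\}$ can be estimated as if the thresholds were known.

**Corollary 1.** *Let Assumptions 1–4 hold. If $\beta\ge p/2$ and $\sigma^2:=Var[\Psi\{X,Z,t_0(Z)\}]<\infty$, then*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2).$$

*If $\beta<p/2$ and $\Psi$ is sensitive, then no estimator of $\theta$ is uniformly $\sqrt n$-consistent, even over the members of $\mathcal F$ supported on $x\le\bar t$.*

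**Remark 1.** For $\beta\ge p/2$, the equivalence $\hat\theta=\theta_n+o_p(n^{-1/2})$ passes to smooth functions of finitely many averages. Suppose, for instance, that large claims have positive probability and the logarithmic excess has finite variance. The corrected Hill estimator then has the same limiting distribution as the one based on the true thresholds.

**Remark 2.** The error $\sqrt{\delta/n}$ is the noise in a count of claims within distance $\delta$ of the surface. The error $n^{-\gamma}$ is the variation of $t_0$ between neighbouring policies, where it can be confounded with variation of $d_0$. The two exponents agree when $\gamma=(2\gamma+1)/(2\gamma+2)$, that is, when $2\gamma^2=1$. The factor $e^{-c\sqrt{\ln n}}$ comes from starting Step 2 on cubes that are mostly empty. It is what secures super-consistency at $\beta=p/2$.

**Remark 3.** Take $\beta=2$. The pilot error $\delta$ is negligible relative to $n^{-1/2}$ only for one covariate. Theorem 1 gives errors $n^{-5/6}$ and $n^{-3/4}$ for one and two covariates, and it permits up to four. With five or more, no method is uniformly $\sqrt n$-consistent. This includes methods that transform the data first.

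### 3.4 Asymptotic Normality

Let $\tilde\theta$ be the untruncated estimator that uses $\Gamma_{\bar k}$ in place of $\Gamma$. With the same rotation of subsamples, put

$$\hat V:=\frac1{nb}\sum_{i=1}^n\left[\Gamma_{\bar k}(X_i,Z_i)-\Psi\{X_i,Z_i,\hat t(Z_i)\}\right]^2.$$

**Theorem 2.** *Let Assumptions 1–4 hold with $\beta>p/\sqrt2$, and let $f$ be fixed. Put $\alpha_0=w/d_0$ and $H^0=H_1(t_0,z,t_0)$. Then*

$$\sqrt{\frac nb}\,(\tilde\theta-\theta_n)\xrightarrow{d}N(0,V),\qquad V:=\int\left\{3\alpha_0^2f(t_0^-,z)+(\alpha_0-H^0)^2f(t_0^+,z)\right\}dz,$$

*and $\hat V\xrightarrow{p}V$.*

**Remark 4.** If $V>0$, the interval $\tilde\theta\pm1.96(b\hat V/n)^{1/2}$ covers $\theta_n$ with asymptotic probability 95%. Its length is of order $\ln n$ times the rate in Theorem 1(i). As in Theorem 2 of Funke and Hirukawa (2025a), the variance is proportional to the width of the smoothing window divided by $n$.

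## 4 Conclusion

Under Assumptions 1–3, portfolio averages can be computed as if a covariate-dependent splicing point were known whenever $\beta\ge p/2$. For sensitive averages this condition is necessary. The optimal rate changes form at $\beta=p/\sqrt2$.

The constants in the exponential factor of Theorem 1(ii) are not matched, and we have not shown that the rates can be attained without knowing $\beta$. The estimator is designed for asymptotic analysis, and its finite-sample behaviour has not been examined.

## A Appendix

Two standard facts are used repeatedly. All norms on the polynomials over the unit cube are equivalent. By Taylor's theorem, on any cube of volume $v$ the function $t_0$ is uniformly within $C_1v^\gamma$ of a polynomial.

In (4), the indicator part of (1) gives the first term. The remainder is

$$e(\tau,\ell)=\int_{\tau-\ell}^\tau\{g(x,z)-g(x+\ell,z)\}\,dx,$$

which has the stated bounds.

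For $\tau<\tau'$ in $I_0$, suppressing $(x,z)$,

$$\Psi(\tau')-\Psi(\tau)=H_0(\tau')-H_0(\tau)+\{H_1(\tau')-H_1(\tau)\}\mathbf 1\{x>\tau'\}-H_1(\tau)\mathbf 1\{\tau<x\le\tau'\}.$$

This difference is bounded, and

$$\int|\Psi(\tau')-\Psi(\tau)|^sf\,dx\le C|\tau'-\tau|,\qquad s=1,2,4.\tag{A1}$$

Taking $\tau=t_0$ and expanding proves (5), with

$$w=\int\left[\partial_\tau H_0(t_0)+\partial_\tau H_1(t_0)\mathbf 1\{x>t_0\}\right]f\,dx-H^0f(t_0^+,z).$$

### A.1 Proof of Proposition 1

Since $2L\ell_0=c_0/2$, equation (4) shows that every value $\tau$ allowed for a candidate satisfies

$$c|\tau-t_0|\le\frac{c_0}2\min(|\tau-t_0|,\ell_0)\le J(t_0,\ell_0)-J(\tau,\ell_0)\le C|\tau-t_0|.$$

Rounding a Taylor polynomial gives a candidate $\pi^*$ with $\sup_Q|\pi^*-t_0|\le C\delta$. Let $\pi$ be a candidate with $\sup_Q|\pi-\pi^*|=y\delta$. Norm equivalence gives $\int_Q|\pi-\pi^*|\ge c\bar vy\delta$.

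By (7), the difference $\hat J_{\mathcal S_1}(Q,\pi^*,\ell_0)-\hat J_{\mathcal S_1}(Q,\pi,\ell_0)$ therefore has mean at least $cy-C$. Its summands are bounded by 2. For each $z\in Q$, they vanish outside an $x$-set of length at most $3y\delta$, so the variance is at most $Cy$.

For $y\ge C$, Bernstein's inequality bounds the probability of selecting $\pi$ by $e^{-cy}$. The number of candidates with $y\in[i,i+1)$ grows at most polynomially in $i$. Summing over $i$ proves the claim. ■

### A.2 Proof of Proposition 2

Let $\Pi_j$ be the projection onto $V_j$ in $L^2(d_0\,dz)$, and put $T_ju:=u-L^{-1}P_j(d_0u)$. We first establish stability of the iteration.

**Lemma A1.** *Let $1\le s\le\infty$. Suppose that a sequence of functions starts, at any update of Step 2, from $\|u\|_s\le C$. Suppose also that each update at level $j$ has the form*

$$u\leftarrow T_ju+e,\qquad\|e\|_s\le C\ell_j(1+\|u\|_s).$$

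*Then all iterates are bounded in $L^s$ by a constant. If the sequence starts at the first update and $u_j$ is its value at the end of level $j$, then*

$$\|\Pi_ju_j\|_s+\|u_{\bar j}-u_j\|_s\le C\ell_j.\tag{A2}$$

*Proof.* We have $c_0\le d_0\le L$. On a cube $Q$ of volume $v_j$,

$$cv_j\sup_Q|\Pi_ju|^2\le\int_Qd_0(\Pi_ju)^2=\int_Qd_0\,u\,\Pi_ju\le L\sup_Q|\Pi_ju|\int_Q|u|.$$

Hence $\Pi_j$ is bounded on every $L^s$. The same argument applies to $P_j$.

Because $P_j(d_0u)=P_j(d_0\Pi_ju)$,

$$T_j^B=I-\Pi_j+T_j^B\Pi_j.$$

On the polynomials over each cube, $T_j$ is symmetric in $L^2$ with eigenvalues in $[0,1-c_0/L]$. Thus there is a constant $C_2$, free of $B$, $j$ and $s$, such that

$$\|\Pi_ju\|_s\le C_2\|u\|_s,\qquad\|T_j^B\Pi_ju\|_s\le C_2(1-c_0/L)^B\|\Pi_ju\|_s.$$

Choose $B$ so that $C_2^2(1-c_0/L)^B\le2^{-p}$.

Put $x_j=\|u_j\|_s$ and $y_j=\|\Pi_ju_j\|_s$. A full level gives $u_j=T_j^Bu_{j-1}+e'$ with $\|e'\|_s\le C\ell_j(1+x_{j-1})$. The inclusion $V_j\subset V_{j-1}$ gives $\Pi_j=\Pi_j\Pi_{j-1}$. With $C_3=C_2+C_2^2$, it follows that

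$$y_j\le2^{-p}y_{j-1}+C\ell_j(1+x_{j-1}),\qquad\|u_j-u_{j-1}\|_s\le C_3y_{j-1}+C\ell_j(1+x_{j-1}).\tag{A3}$$

Therefore $1+x_j+2C_3y_j$ grows by at most a factor $1+C\ell_j$ at level $j$. Since $\sum_j\ell_j\le C$, it stays bounded. An incomplete first or last level has at most $B$ updates and costs only a constant factor.

Finally, $\ell_j/\ell_{j-1}=2^{-3p/4}>2^{-p}$. The first inequality in (A3) thus gives $y_j\le C\ell_j$. Summing the second over the later levels gives (A2). ■

#### A.2.1 Proof of Proposition 2

Work on $\mathcal E$. We have $\bar j=O(\ln n)$ and $\ell_{\bar j}\asymp(\mu\delta)^{3/4}$, so $\|\hat t-t_0\|_\infty\le\ell_j$ at every level. Put $\tilde d_j=\int D_jf\,dx$ and $\tilde w_j=\int W_jf\,dx$. Equations (4), (5) and (A1) give

$$|\tilde d_j-d_0|+|\tilde w_j-w|\le C\ell_j,\qquad\int(|D_j|^s+|W_j|^s)f\,dx\le C\ell_j^{1-s}\quad(s=2,4).\tag{A4}$$

Number the updates by $m$, and let $j=j(m)$ be the level. Then (6) reads

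$$\hat\alpha_m=\hat\alpha_{m-1}+L^{-1}P_j(\tilde w_j-\tilde d_j\hat\alpha_{m-1})+\xi_m,$$

where the $\xi_m$ are martingale differences. The means $\bar\alpha_m=E_*\hat\alpha_m$ satisfy the same recursion without $\xi_m$.

**Proof of (i).** By (A4), Lemma A1 applies with $s=\infty$ to $\bar\alpha_m-w/d_0$. Its final value $u=\bar\alpha-w/d_0$ therefore satisfies $\|u\|_\infty\le C$ and $\|\Pi_ju\|_\infty\le C\ell_j$ for every $j$.

Choose $\pi_j\in V_j$ with $\|t_0-\pi_j\|_\infty\le C_1v_j^\gamma$, and write

$$t_0-\pi=(t_0-\pi_0)+\sum_{j<\bar j}(\pi_j-\pi_{j+1})+(\pi_{\bar j}-\pi).$$

When $d_0u$ is integrated against an element of $V_j$, we may replace $u$ by $\Pi_ju$. Hence

$$\left|\int d_0u\,(t_0-\pi)\right|\le C\Big(v_0^\gamma+\sum_{j\le\bar j}\ell_jv_j^\gamma+\ell_{\bar j}b\Big).$$

The terms $\ell_jv_j^\gamma$ form a geometric sequence with ratio $2^{p(\gamma-3/4)}$. Their sum is at most $Cv_0^\gamma$ if $\gamma<3/4$, and at most $(\bar j+1)\ell_{\bar j}\delta$ otherwise. This proves (i).

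**Proof of (ii).** Unrolling the recursion gives

$$\hat\alpha_m-\bar\alpha_m=\sum_{i\le m}\Phi_{i,m}\xi_i,\tag{A5}$$

where $\Phi_{i,m}$ is the product of the maps $u\mapsto u-L^{-1}P_j(\tilde d_ju)$ over updates $i+1,\dots,m$. These products are determined by $\mathcal S_1$. By Lemma A1, they are uniformly bounded on $L^1$ and $L^4$.

Given the past, $\xi_m(z)$ is a centred average of $n_j$ independent copies of

$$U=L^{-1}P_j(z,Z)\{W_j(X,Z)-\hat\alpha_{m-1}(Z)D_j(X,Z)\}.$$

The kernel $P_j(z,\cdot)$ is bounded by $C/v_j$ and vanishes outside the level-$j$ cube $Q$ containing $z$. By (A4),

$$E|U|^s\le C(v_j\ell_j)^{1-s}\,v_j^{-1}\int_Q(1+|\hat\alpha_{m-1}|^s),\qquad s=2,4.$$

The fourth moment of the centred average is at most $C\{n_j^{-2}(EU^2)^2+n_j^{-3}EU^4\}$. Put

$$\lambda_j=n_jv_j\ell_j,\qquad\varepsilon_m=\lambda_{j(m)}^{-1/2}+\lambda_{j(m)}^{-3/4},\qquad N_m=1+(E_*\|\hat\alpha_m\|_4^4)^{1/4}.$$

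Jensen's inequality and integration over $z$ give $(E_*\|\xi_m\|_4^4)^{1/4}\le C\varepsilon_mN_{m-1}$. Equation (A5) then gives $N_m\le C+C\sum_{i\le m}\varepsilon_iN_{i-1}$. By the discrete Gronwall inequality,

$$\max_mN_m\le C\prod_m(1+C\varepsilon_m).$$

Now $\lambda_j\asymp\mu2^{pj/4}/(j+1)^2\ge c\mu2^{j/8}$. If $\mu\ge1$, then $\sum_m\varepsilon_m\le C\mu^{-1/2}$, which proves both claims in that case.

If $\mu<1$, there are $O(1+|\ln\mu|)$ updates with $\mu2^{j/8}\le1$. Each contributes a factor of at most $C/\mu$, and the remaining factors have a bounded product. Thus

$$\max_mN_m\le C\exp(C\ln^2\mu)=Cn^{Ca^2}.$$

**Proof of (iii).** Apply (A5) at the last update $m$. The terms $\int\xi_i\,\Phi_{i,m}^*\rho$ are orthogonal, where the asterisk denotes the adjoint. Each is a centred average of copies of

$$L^{-1}(P_j\Phi_{i,m}^*\rho)(Z)\{W_j-\hat\alpha_{i-1}D_j\},\qquad j=j(i).$$

The $L^1$ bound on $\Phi_{i,m}$ gives $\|P_j\Phi_{i,m}^*\rho\|_\infty\le C\|\rho\|_\infty$. By (A4) and the bound on $N_{i-1}$, the second moment of the $i$th term is at most $C\Lambda^2\|\rho\|_\infty^2/(n_j\ell_j)$. Finally,

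$$\sum_j\frac B{n_j\ell_j}\le\frac{C(\bar j+1)^3}{n\ell_{\bar j}}=\delta^{-3/4}n^{-1+o(1)}.\qquad■$$

### A.3 Proof of Proposition 3

Each factor of a gate is $\operatorname{sign}(N^--N^+)$, where $N^\pm$ are independent Poisson counts with means $\lambda^\pm$. Counts from different cubes $Q'$ are independent, and

$$\lambda^--\lambda^+=\frac N2\int_{Q'}J(\hat t,b_k/2)\,dz.$$

**Proof of (i).** Choose $M$ so that the oscillation of any polynomial on any $Q'$ is at most a quarter of its supremum norm on $Q$. Choose $A\ge9C_1$.

Put $s=\delta Y_Q$, so that $s>b_k\ge9C_1\delta$. The function $t_0-\hat t$ is within $C_1\delta$ of a polynomial on $Q$. Its oscillation on each $Q'$ is therefore at most

$$(s+C_1\delta)/4+2C_1\delta<s/2.$$

Hence there is a cube $Q'$ on which $|t_0-\hat t|>b_k/2$ throughout. There the first term of (4) vanishes, so

$$|\lambda^--\lambda^+|\le Cn\bar vb^2\le Cb^2/\delta.$$

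The sign has mean zero when the two Poisson means are equal. By coupling, its mean is at most $2|\lambda^--\lambda^+|$ in absolute value. The other factors are independent of it and bounded by one.

**Proof of (ii).** The case $k=\bar k$ is trivial. Otherwise (4) gives

$$J(\hat t,b_k/2)\ge c_0b_k/4-Lb_k^2/4\ge c_0b_k/8$$

on $Q$. By (7), every $Q'$ has $\lambda^--\lambda^+\ge c2^k$ and $\lambda^\pm\le C2^k$. Chernoff's bound yields

$$P_*(N^-\le N^+)\le\exp\{-(\sqrt{\lambda^-}-\sqrt{\lambda^+})^2\}\le\exp(-c2^k).$$

A union bound over the $M$ cubes finishes the proof. ■

### A.4 Proof of Theorem 1

#### A.4.1 Upper Bounds

Truncation cannot increase the error and makes it bounded. The events $\mathcal E^c$ and $\{\nu>N\}$ are therefore negligible. It suffices to bound, on $\mathcal E$, the average of $R:=\Gamma-\Psi(x,z,t_0)$ over $\mathcal S_4$.

Put $R_k=\Gamma_k-\Psi(x,z,t_0)$. Then

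$$\int R_kf\,dx=G_k+\hat\alpha\rho_k,\qquad G_k:=G(\hat t+b_k),\quad\rho_k:=-J(\hat t-b_k,2b_k),$$

where $G$ is defined by the integral in (5) on all of $I_0$. For $z\in Q$, (A1) and boundedness of $f$ give

$$|\rho_k|\le Cb_k,\qquad|G_k|\le C\delta(2^k+Y_Q),\qquad\int R_k^2f\,dx\le C\delta(1+\hat\alpha^2)(2^k+Y_Q).\tag{A6}$$

Let $\bar\Omega_{k,Q}=E_*\Omega_{k,Q}$. On $Q$, define $\bar G=\sum_k\bar\Omega_{k,Q}G_k$ and $\bar\rho=\sum_k\bar\Omega_{k,Q}\rho_k$. The average of $R$ equals $F_1+F_2+F_3+F_4$, where

$$\begin{aligned}
F_1&=\frac1{|\mathcal S_4|}\sum_{i\in\mathcal S_4}R(X_i,Z_i)-\iint Rf,&\qquad F_2&=\sum_Q\sum_k(\Omega_{k,Q}-\bar\Omega_{k,Q})\int_Q(G_k+\hat\alpha\rho_k),\\
F_3&=\int(\hat\alpha-\bar\alpha)\bar\rho,& F_4&=\int(\bar G+\bar\alpha\bar\rho).
\end{aligned}$$

*The terms $F_1$ and $F_2$.* Put $\Sigma_Q=\sum_k|\Omega_{k,Q}|(2^k+Y_Q)$. At most $C(1+Y_Q)$ indices have $k=0$ or $b_{k-1}<4\delta Y_Q$, and each contributes at most $C(1+Y_Q)$. For all other indices, Proposition 3(ii) gives $E_*\Omega_{k,Q}^2\le C\exp(-c2^k)$. Minkowski's inequality yields

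$$E_*\Sigma_Q^2\le C(1+Y_Q)^4.$$

Given $\mathcal S_1$, the weight, the gates and $\mathcal S_4$ are independent. By (A6), $\int R^2f\,dx\le C\delta(1+\hat\alpha^2)\Sigma_Q^2$, which controls $F_1$. Given also $\hat\alpha$, the term $F_2$ is a sum of independent centred variables indexed by $Q$. Their variances are at most $C\delta^2\bar v\,E_*\Sigma_Q^2\int_Q(1+\hat\alpha^2)$.

Since $\delta^2\bar v\asymp\delta/n$, Proposition 2(ii) and the Cauchy–Schwarz inequality give

$$E_*(F_1^2+F_2^2)\le\frac{C\delta}n\sum_Q(1+Y_Q)^4\int_QE_*(1+\hat\alpha^2)\le\frac{C\Lambda^2\delta}n\Big\{\bar v\sum_Q(1+Y_Q)^8\Big\}^{1/2}.$$

By Proposition 1, the last factor has bounded expectation.

*The term $F_3$.* We have $\|\bar\rho\|_\infty\le C\sum_kb_k\le Cb$. Proposition 2(iii) gives

$$E_*F_3^2\le\Lambda^2\delta^{5/4}n^{-1+o(1)}=o(\Lambda^2\delta/n).$$

*The term $F_4$.* Put $r_k=t_0-\hat t-b_k$. If $b_k\ge\delta Y_Q$, then (4) and (5) give, on $Q$,

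$$G_k=-wr_k+O(b^2),\qquad\rho_k=d_0r_k+O(b^2).$$

For shorter windows, the same formulas hold with remainders $O(b)$, and Proposition 3(i) gives $|\bar\Omega_{k,Q}|\le Cb^2/\delta$. As $\bar k=O(\ln\ln n)$,

$$\left|F_4-\int(d_0\bar\alpha-w)(t_0-\pi)\right|\le\delta^2n^{o(1)},\qquad\text{where }\pi:=\hat t+\sum_k\bar\Omega_{k,Q}b_k\text{ on }Q.$$

Here $\pi\in V_{\bar j}$ and $\|t_0-\pi\|_\infty\le b+2\sum_kb_k\le5b$. Proposition 2(i) therefore applies.

Combining the four terms,

$$\sup_{f\in\mathcal F}\{E(\hat\theta-\theta_n)^2\}^{1/2}\le C\Lambda\sqrt{\delta/n}+C(\mu/n)^\gamma+\delta^{7/4}n^{o(1)}.\tag{A7}$$

The last term is polynomially smaller than $\sqrt{\delta/n}$ when $\gamma>2/3$. It is polynomially smaller than $n^{-\gamma}$ when $\gamma<3/4$. Since $2/3<1/\sqrt2<3/4$, it is negligible in both parts of the theorem.

If $\gamma\ge1/\sqrt2$, then $\Lambda=1$ and $(\mu/n)^\gamma\le C\sqrt{\delta/n}$. This gives the upper bound in (i).

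If $\gamma<1/\sqrt2$, choose $a$ so that the exponent in $\Lambda=n^{Ca^2}$ satisfies

$$Ca^2<\frac{2\gamma+1}{2\gamma+2}-\gamma.$$

The middle term of (A7) then dominates. It equals $Cn^{-\gamma}e^{-a\gamma\sqrt{\ln n}}$, which gives the upper bound in (ii).

#### A.4.2 Lower Bound in (i)

Both lower bounds use one family of densities. Partition $[0,1]^p$ into cubes of a small volume $v$. Let $\varphi\ge0$ be a nonzero smooth function supported in the open unit cube, and let $\varphi_Q$ be its copy rescaled to $Q$. For $z\in Q$ and $0<x\le\bar t$, set

$$t_0(z)=t_M+\omega_Qv^\gamma\varphi_Q(z),\qquad f(x,z)=\frac1{\bar t}+D_Q\left[\mathbf 1\{x<t_0(z)\}-\frac{t_0(z)}{\bar t}\right],\tag{A8}$$

where $\omega_Q\in\{0,1\}$ and $1/(4\bar t)\le D_Q\le1/(2\bar t)$.

Then $Z$ is uniform and $1/(2\bar t)\le f\le3/(2\bar t)$ on the support. After multiplying $\varphi$ by a small constant, all these densities belong to $\mathcal F$. Moreover,

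$$\theta_n=\frac1n\sum_i\Psi(X_i,Z_i,t_M)+U_n,\qquad U_n:=\sum_Q\omega_QA_Q,$$

where

$$A_Q:=\frac1n\sum_{i:Z_i\in Q}\left[\Psi\{X_i,Z_i,t_M+v^\gamma\varphi_Q(Z_i)\}-\Psi(X_i,Z_i,t_M)\right].$$

Each $A_Q$ is a function of the data, and estimating $\theta_n$ is equivalent to estimating $U_n$.

Take $v=\bar v$ and the known value $D_Q=1/(2\bar t)$. Let the $\omega_Q$ be independent fair coin flips. The likelihood factorizes over cubes, so the $\omega_Q$ remain independent given the data. Let $\mathcal L_Q$ be the likelihood ratio of $\omega_Q=1$ to $\omega_Q=0$. The Bayes risk under squared loss is

$$\sum_QE\left\{A_Q^2\frac{\mathcal L_Q}{(1+\mathcal L_Q)^2}\right\}.\tag{A9}$$

Condition on $\omega_Q=0$. Sensitivity, (A1) and (7) give $E|nA_Q|\ge c$ and $E(nA_Q)^2\le C$. By the Paley–Zygmund inequality, $P(|nA_Q|\ge c_1)\ge c_1$ for some $c_1>0$.

For each $z\in Q$, the two densities differ by $O(\delta)$ in $L^1(dx)$, and both are bounded above and below. Hence $E|\ln\mathcal L_Q|\le Cn\bar v\delta\le C$. By Markov's inequality, with probability at least $c_1/2$ we have both $|nA_Q|\ge c_1$ and $|\ln\mathcal L_Q|\le2C/c_1$.

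Every term of (A9) is therefore at least $c/n^2$. It follows that $\mathcal R_n^2\ge c/(n^2\bar v)\asymp\delta/n$.

#### A.4.3 Lower Bound in (ii)

Let $v$ be the largest dyadic volume with $nv\le e^{-\sqrt{\ln n}}$, and put $\kappa=\lceil2\sqrt{\ln n}\rceil$. The probability that some cube contains more than $\kappa$ observations is at most

$$v^{-1}(nv)^{\kappa+1}=n(nv)^\kappa\le1/n.\tag{A10}$$

For $i=0,\dots,\kappa$, set

$$D^{(i)}=\frac{1+i/\kappa}{4\bar t},\qquad a_i=\prod_{0\le l\le\kappa,\ l\ne i}\frac{\kappa+l}{l-i}.$$

Lagrange interpolation gives $\sum_ia_i\mathcal P(D^{(i)})=\mathcal P(0)$ for every univariate polynomial $\mathcal P$ of degree at most $\kappa$. Also,

$$\frac1\epsilon:=\sum_i|a_i|\le\sum_i\frac{(2\kappa)^\kappa}{i!(\kappa-i)!}\le(4e)^\kappa.$$

Define two priors on (A8). Under both, independently in each cube, draw $i$ with probability $\epsilon|a_i|$ and set $D_Q=D^{(i)}$. The first prior sets $\omega_Q=\mathbf 1\{a_i>0\}$, and the second sets $\omega_Q=\mathbf 1\{a_i<0\}$. Denote their expectations by $E^+$ and $E^-$. For polynomials $\mathcal P_0,\mathcal P_1$ of degree at most $\kappa$,

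$$E^+\mathcal P_{\omega_Q}(D_Q)-E^-\mathcal P_{\omega_Q}(D_Q)=\epsilon\{\mathcal P_1(0)-\mathcal P_0(0)\}.\tag{A11}$$

Condition on the covariates, and consider a cube with $k\le\kappa$ observations. The joint density of their losses is a polynomial in $D_Q$ of degree at most $k$. Its constant term is $\bar t^{-k}$ for both values of $\omega_Q$. By (A11), the two priors induce the same mixture density in that cube. By (A10), the two laws of the whole sample differ by at most $1/n$ in total variation.

Next, the mean of $\omega_QA_Q$ given the parameters is zero if $\omega_Q=0$. If $\omega_Q=1$, it is affine in $D_Q$. By sensitivity, its constant term has absolute value at least $cv^{1+\gamma}$ and the same sign in all cubes. Equation (A11) gives

$$s_n:=|E^+U_n-E^-U_n|\ge c\epsilon v^\gamma\ge n^{-\gamma}e^{-C\sqrt{\ln n}}.$$

By (A1), the variance of $U_n$ given the parameters is at most $Cv^\gamma/n$. Its conditional mean is a sum of $1/v$ independent terms of size $O(v^{1+\gamma})$. Since $\gamma<1$, under either prior

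$$Var(U_n)\le Cv^\gamma/n+Cv^{1+2\gamma}=o(s_n^2).$$

Suppose that an estimator of $U_n$ errs by less than $s_n/4$ and that $U_n$ is within $s_n/4$ of its mean. Choosing the nearer of the two means then identifies the prior correctly. The two error probabilities of any such test sum to at least $1-1/n$. Therefore every estimator $\check\theta$ satisfies

$$\sup_fP(|\check\theta-\theta_n|\ge s_n/4)\ge\tfrac12-o(1),\tag{A12}$$

where the supremum is over the family (A8). This proves the lower bound in (ii). The assertion about $\sqrt n\,\mathcal R_n$ follows by comparing the rates with $n^{-1/2}$. ■

### A.5 Proof of Corollary 1

If $\beta\ge p/2$, Theorem 1 gives $\hat\theta-\theta_n=o_p(n^{-1/2})$, and the central limit theorem applies to $\theta_n$.

On the family (A8), $\Psi$ is bounded, so $\theta_n-\theta=O_p(n^{-1/2})$ uniformly. If $\beta<p/2$, then $\sqrt n\,s_n\to\infty$. A uniformly $\sqrt n$-consistent estimator of $\theta$ would thus contradict (A12). ■

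### A.6 Proof of Theorem 2

We first show that $\|\hat\alpha-\alpha_0\|_2\xrightarrow{p}0$. Work on $\mathcal E$, and let $u_j$ be the value of $\bar\alpha_m-\alpha_0$ at the end of level $j$.

Fix $j$ and let $n\to\infty$. For each $i\le j$, the bandwidth $\ell_i$ is fixed. The functions $\tilde d_i$ and $\tilde w_i$ converge uniformly to their versions with $t_0$ in place of $\hat t$. Since $v_i\to0$, the projections $P_i$ and $\Pi_i$ converge strongly to the identity on $L^2$.

By induction over finitely many updates, $u_j$ converges in $L^2$ to a fixed function. Hence $\|u_j-\Pi_ju_j\|_2\to0$, and (A2) gives

$$\limsup_n\|\bar\alpha-\alpha_0\|_2\le C\ell_j.$$

As $j$ is arbitrary, $\bar\alpha\to\alpha_0$ in $L^2$. Proposition 2(ii) with $\mu=\ln n$ gives the same conclusion for $\hat\alpha$, in probability.

Now use the decomposition of Section A.4.1 with all weight on $k=\bar k$. Then $F_2=0$. Because $\gamma>1/\sqrt2$, both $F_3$ and $F_4$ are $o_p(\sqrt{b/n})$. Define the nonrandom function

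$$R^\circ(x,z):=-H^0\mathbf 1\{t_0<x\le t_0+b\}-\alpha_0K_{2b}(x-t_0+b).$$

By (A1) and Assumption 3,

$$\iint(R_{\bar k}-R^\circ)^2f\le C\left(b\|\hat\alpha-\alpha_0\|_2^2+\|\hat t-t_0\|_\infty+b^2\right)=o_p(b).\tag{A13}$$

Applying Chebyshev's inequality conditionally in each of the four rotations gives

$$\sqrt{\frac nb}(\tilde\theta-\theta_n)=\frac1{\sqrt{nb}}\sum_{i=1}^n\{R^\circ(X_i,Z_i)-ER^\circ\}+o_p(1).$$

The function $R^\circ$ is bounded. It equals $\pm\alpha_0$ on $(t_0-3b,t_0)$, equals $\alpha_0-H^0$ on $(t_0,t_0+b)$, and vanishes outside $[t_0-3b,t_0+b]$. Thus $ER^\circ=O(b)$ and $b^{-1}E(R^\circ)^2\to V$. Since $nb\to\infty$, Lindeberg's condition holds, and the limiting distribution follows.

Finally, $(nb)^{-1}\sum_iR^\circ(X_i,Z_i)^2$ has variance $O\{1/(nb)\}$, so it converges in probability to $V$. By (A1), the bound (A13) remains valid with $\Gamma_{\bar k}-\Psi(x,z,\hat t)$ in place of $R_{\bar k}$. Markov's inequality and the triangle inequality for the empirical $L^2$ norm then give $\hat V\xrightarrow{p}V$. ■
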